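\documentclass[11pt]{scrartcl}
\usepackage[a4paper,margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}

\DeclareMathOperator{\Sym}{Sym}
\DeclareMathOperator{\cone}{cone}
\DeclareMathOperator{\base}{base}
\newcommand{\GI}{\mathsf{GI}}
\newcommand{\NP}{\mathsf{NP}}
\newcommand{\coNP}{\mathsf{coNP}}
\newcommand{\NPSV}{\mathsf{NPSV}}
\newcommand{\dG}{\ensuremath{d\textup{-\textsc{gcanon}}_f}}
\newcommand{\xparagraph}[1]{\medskip\noindent\textbf{#1}}

\title{A Short Proof of the Graph Isomorphism Barrier for Complete Row-Column and Johnson Symmetry Breaking}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A complete symmetry breaking constraint accepts exactly one assignment in each orbit of a permutation group. Suppose that such constraints can be generated in polynomial time for row-column symmetries, or for the Johnson groups of one fixed arity $t\geq 2$. Anders, Brenner and Rattan (CP 2024) showed that graphs then have a canonical form that can be recognized in $\NP$, so that graph isomorphism is in $\coNP$. The constraints may be circuits with additional variables.

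We give a short, self-contained proof of this theorem in full. A single verifier handles both families of groups and both conclusions. It reads the canonical graph off the accepted assignment. No gadget is needed to identify padding vertices, because every admissible way of removing the padding gives an isomorphic graph.
\end{abstract}

\section{Introduction}\label{sec:intro}

A solver for a symmetric constraint program may visit many equivalent assignments. Static symmetry breaking prevents this by adding a constraint before the search starts. The constraint is \emph{complete} if exactly one assignment of each orbit survives.

The classical choice, due to Crawford, Ginsberg, Luks and Roy~\cite{CGLR}, keeps the lexicographically least assignment. They also showed that recognizing this assignment is intractable in general, unless $\mathsf{P}=\NP$. Practical methods for matrix models~\cite{Flener} and for graph search~\cite{CJS} therefore often settle for incomplete constraints.

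Hardness of the lexicographic choice says little about other choices of representatives. Anders, Brenner and Rattan~\cite{ABR} found a barrier that applies to every choice: generating complete constraints in polynomial time for matrix models, or for Johnson actions of a fixed arity $t\geq2$, would give short certificates of graph non-isomorphism. To our knowledge, the existence of such certificates is still open.

\subsection{Our Results}\label{sec:results}

We give a simpler proof of the main theorem of~\cite{ABR}, in its strongest form.

\begin{theorem}[Anders, Brenner and Rattan]\label{thm:main}
Suppose that a deterministic algorithm generates complete symmetry breaking circuits, possibly with additional variables, in time polynomial in the domain size, for one of the following families:
\begin{enumerate}
\item[\textup{(a)}] the row-column symmetry groups;
\item[\textup{(b)}] the Johnson groups $S_k^{(t)}$ with $k>t$, for one fixed $t\geq2$.
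\end{enumerate}
Then graphs have a canonical form $f$ that is computable in $\NPSV$. In particular, deciding whether $f(\Gamma)=\Gamma$ is in $\NP$, and $\GI\in\coNP$.
\end{theorem}

Here $\NPSV$ means that the value $f(\Gamma)$ can be computed in polynomial time with the help of a certificate (see Section~\ref{sec:prelim}). A CNF predicate is a special circuit, so the statement contains Theorems~1.1, 1.2, 3.4, 4.2 and~4.3 of~\cite{ABR}. The $\NPSV$ formulation is equivalent to theirs: if canonical graphs can be recognized in $\NP$, one computes $f(\Gamma)$ by guessing a canonical relabeling of $\Gamma$ and its certificate.

\xparagraph{The Earlier Proof.}
The only earlier proof we know is that of~\cite{ABR}. It builds four verifiers. The first certifies non-isomorphism from row-column predicates (Theorem~1.1). Two more decide whether a given labeled graph is canonical, one for matrices (Theorem~3.4) and one for Johnson groups (Theorem~4.3). For each of these two, one must show that at least one and at most one labeling is accepted. The fourth leads from canonical forms back to non-isomorphism (Lemma~3.3).

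The Johnson case takes the most work. Each edge is padded with $t-2$ common vertices, and two further vertices and two further kinds of hyperedges are attached. A degree computation in five cases shows that isomorphisms preserve the added vertices. The verifier then tests whether a canonizing permutation respects the order of the original vertices.

\xparagraph{The Simplification.}
Our proof differs in two ways.
\begin{enumerate}
\item \emph{The padding need not be recognizable.} Vertices that lie in every hyperedge are interchangeable. Hence deleting \emph{any} $t-2$ of them recovers the graph up to isomorphism (Lemma~\ref{lem:cone}). This replaces the gadget and the degree computation.
\item \emph{The canonical graph is decoded from the accepted assignment.} As a function of that assignment, it exists and is unique by definition. This replaces the order test and both existence and uniqueness arguments. One verifier then covers both families, and each conclusion is a comparison of its outputs.
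\end{enumerate}

\xparagraph{Related Work.}
We take three ideas from~\cite{ABR}: guessing a group element together with the additional variables, padding edges with common vertices, and using incidence matrices, which is a standard reduction~\cite{ZKT}. If one wants only $\GI\in\coNP$ from row-column predicates without additional variables, our argument is essentially theirs. The saving is in the full theorem.

The pattern of encoding, canonizing and decoding is also standard. Lichter and Schweitzer~\cite{LS}, for example, formalize it as a canonization-preserving reduction in a logical setting. The class $\NPSV$ goes back to Book, Long and Selman~\cite{BLS}, and appears in the study of canonical forms by Fortnow and Grochow~\cite{FG}. Lemma~\ref{lem:cone} is elementary, and we claim no priority for it. The proof below uses no result from any of these papers.

\section{Preliminaries}\label{sec:prelim}

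\subsection{Graph Isomorphism and Canonization}

\xparagraph{Hypergraphs.}
Write $[k]=\{1,\dots,k\}$. A \emph{$t$-uniform hypergraph} $H$ consists of a vertex set $[k]$ and a set of $t$-subsets of $[k]$, called hyperedges. Relabeling the vertices by $\pi\in\Sym(k)$ gives an \emph{isomorphic} hypergraph $H^\pi\cong H$. Products of permutations are read from left to right. A \emph{graph} is a $2$-uniform hypergraph, given by its adjacency matrix, and $\GI$ is the problem of deciding whether two graphs are isomorphic.

\xparagraph{Canonical Forms.}
A \emph{canonical form} is a map $f$ from graphs to graphs such that $f(\Gamma)\cong\Gamma$, and $\Gamma\cong\Delta$ implies $f(\Gamma)=f(\Delta)$. Thus $\Gamma\cong\Delta$ holds exactly when $f(\Gamma)=f(\Delta)$. The problem of deciding whether $f(\Gamma)=\Gamma$ is called \dG{} in~\cite{ABR}.

The map $f$ is \emph{computable in $\NPSV$} if there is a polynomial time verifier with the following behavior. Given $\Gamma$ and a certificate of polynomial length, it either rejects or outputs $f(\Gamma)$, and for every $\Gamma$ some certificate is not rejected.

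\subsection{Permutation Groups and Symmetry Breaking}

\xparagraph{The Two Families.}
The \emph{row-column symmetry group} $\Sym(k)\times\Sym(m)$ permutes the rows and columns of the domain $[k]\times[m]$. For $k>t$, the \emph{Johnson group} $S_k^{(t)}$ is $\Sym(k)$ acting on the domain $\binom{[k]}{t}$ of $t$-subsets of $[k]$. We always pass such a group to an algorithm in the same way, say by listing the generators induced by adjacent transpositions. The output of a deterministic algorithm then depends only on $(k,m)$ or $(k,t)$.

\xparagraph{Symmetry Breaking Circuits.}
A group $G\leq\Sym(\Omega)$ acts on the assignments $\theta\colon\Omega\to\{0,1\}$. Let $\psi$ be a Boolean circuit whose inputs are the variables in $\Omega$ and a possibly empty set $Y$ of \emph{additional variables}. It \emph{accepts} $\theta$ if $\psi(\theta,\eta)=1$ for some $\eta\colon Y\to\{0,1\}$. We call $\psi$ a \emph{complete symmetry breaking circuit} for $G$ if it accepts exactly one assignment in each orbit. The witness $\eta$ need not be unique.

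\section{Row-Column Symmetries and Johnson Actions}\label{sec:proof}

We treat both cases of Theorem~\ref{thm:main} together, setting $t=2$ in case~(a). Section~\ref{sec:encoding} encodes graphs as assignments and decodes them again. Section~\ref{sec:hardness} gives the verifier.

\subsection{Assignments, Hypergraphs and Cones}\label{sec:encoding}

\xparagraph{Descriptions.}
Let $H$ be a $t$-uniform hypergraph on $[k]$ with $k>t$ and $m\geq1$ hyperedges. In case~(a), a \emph{description} of $H$ is a $k\times m$ matrix whose columns are the indicator vectors of the hyperedges, in any order. In case~(b), it is the assignment of $\binom{[k]}{t}$ that is true exactly on the hyperedges. In either case, a description determines $H$.

\begin{lemma}\label{lem:orbit}
The orbit of a description of $H$ is the set of all descriptions of hypergraphs isomorphic to $H$.
\end{lemma}
\begin{proof}
In both cases, $\Sym(k)$ acts by relabeling the vertices. In case~(a), the factor $\Sym(m)$ runs through all orders of the hyperedges.
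\end{proof}

\xparagraph{Cones.}
For a graph $\Gamma$ on $[n]$, let $Z=\{n+1,\dots,n+t-2\}$. The $t$-uniform hypergraph $\cone(\Gamma)$ has vertex set $[n+t-2]$ and a hyperedge $e\cup Z$ for each edge $e$ of $\Gamma$.

An \emph{apex} of a hypergraph is a vertex that lies in every hyperedge. If a $t$-uniform hypergraph $H$ has at least $t-2$ apexes, we obtain the graph $\base(H)$ as follows. Delete the $t-2$ largest apexes from the vertex set and from all hyperedges, and renumber the remaining vertices in increasing order. For $t=2$, both operations are the identity.

The set $Z$ cannot always be recognized. For $t=3$, the cone of the path with edges $\{1,2\}$ and $\{2,3\}$ has the two apexes $2$ and $4$. This does no harm:

\begin{lemma}\label{lem:cone}
If $H\cong\cone(\Gamma)$, then $\base(H)$ is defined and isomorphic to $\Gamma$.
\end{lemma}
\begin{proof}
Let $H=\cone(\Gamma)^\pi$. The set $Z^\pi$ consists of $t-2$ apexes of $H$, so $\base(H)$ is defined. Let $S$ be the set of deleted apexes, and choose a permutation $\rho$ that moves only apexes of $H$ and maps $Z^\pi$ to $S$. Every hyperedge of $H$ contains all apexes, so $H^\rho=H$. Hence $\pi\rho$ is an isomorphism from $\cone(\Gamma)$ to $H$ that maps $Z$ to $S$. Deleting $Z$ on one side and $S$ on the other gives $\Gamma\cong\base(H)$.
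\end{proof}

\subsection{Hardness of Symmetry Breaking}\label{sec:hardness}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
A graph with no edges or at most two vertices is alone in its isomorphism class. For such a graph we set $f(\Gamma)=\Gamma$, and the verifier outputs its input.

Now let $\Gamma$ have $n\geq3$ vertices and $m\geq1$ edges, and put $k=n+t-2>t$. Let $G$ be $\Sym(k)\times\Sym(m)$ in case~(a) and $S_k^{(t)}$ in case~(b), and let $\psi$ be the circuit generated for $G$. Let $\theta_\Gamma$ be the description of $\cone(\Gamma)$, with sorted columns in case~(a).

\medskip
\textit{(Canonical Form.)}
The orbit of $\theta_\Gamma$ contains exactly one assignment accepted by $\psi$. By Lemma~\ref{lem:orbit}, it describes a hypergraph $H_\Gamma\cong\cone(\Gamma)$. Define
\[
f(\Gamma)=\base(H_\Gamma).
\]
Lemma~\ref{lem:cone} gives $f(\Gamma)\cong\Gamma$. If $\Delta\cong\Gamma$, then $\Delta$ yields the same $G$ and $\psi$, and $\cone(\Delta)\cong\cone(\Gamma)$. By Lemma~\ref{lem:orbit}, the assignments $\theta_\Delta$ and $\theta_\Gamma$ have the same orbit. Hence $H_\Delta=H_\Gamma$ and $f(\Delta)=f(\Gamma)$.

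\medskip
\textit{(Certificate.)}
The certificate consists of an element $g\in G$ and an assignment $\eta$ of the additional variables. We write $g$ as a permutation of $[k]$, together with a permutation of $[m]$ in case~(a).

\medskip
\textit{(Verifier.)}
Compute $\psi$ and $\theta_\Gamma^{\,g}$, and reject unless $\psi(\theta_\Gamma^{\,g},\eta)=1$. Otherwise output $\base(H)$, where $H$ is the hypergraph described by $\theta_\Gamma^{\,g}$.

\medskip
\textit{(Correctness of Verifier.)}
For a given $g$, some $\eta$ passes the test exactly when $\theta_\Gamma^{\,g}$ is the accepted assignment of the orbit. So some certificate passes, and every certificate that passes yields $f(\Gamma)$. The domain has size $nm\leq n^3$ or $\binom{k}{t}\leq k^t$, and $t$ is fixed. Thus the size of $\psi$, the length of the certificate and the running time are polynomial in $n$.

\medskip
\textit{(Consequences.)}
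To certify $f(\Gamma)=\Gamma$, run the verifier on $\Gamma$ and check that it outputs $\Gamma$. To certify $\Gamma\not\cong\Delta$, run it on both graphs and check that it outputs two different graphs. Hence $\dG\in\NP$ and $\GI\in\coNP$.
\end{proof}

\section{Conclusion and Future Work}

The barrier of~\cite{ABR} for row-column symmetries and for Johnson groups of fixed arity $t\geq2$ follows from one construction: take the cone of a graph, guess its accepted description, and delete $t-2$ apexes. We have not revisited the upper bounds of~\cite{ABR} or its results on subgroups of small index.

Our proof leaves two questions untouched:
\begin{enumerate}
\item Does $\GI\in\coNP$ imply that complete symmetry breaking circuits with additional variables can be generated in polynomial time for these groups? The converse direction is already raised in~\cite{ABR}.
\item Can one prove unconditionally that complete CNF predicates \emph{without} additional variables need superpolynomial size for these groups? The verifier above only evaluates the constraint and makes no use of its form.
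\end{enumerate}

\begin{thebibliography}{9}
\small

\bibitem{ABR}
M.~Anders, S.~Brenner and G.~Rattan.
The complexity of symmetry breaking beyond lex-leader.
In \emph{CP 2024}, LIPIcs 307, article~3, 2024. Numbered statements refer to arXiv:2407.04419.

\bibitem{BLS}
R.~V. Book, T.~J. Long and A.~L. Selman.
Quantitative relativizations of complexity classes.
\emph{SIAM Journal on Computing} 13(3):461--487, 1984.

\bibitem{CJS}
M.~Codish, M.~Janota and P.~J. Stuckey.
Compact partial symmetry breaking for graph search problems.
arXiv:2609.21555, 2026.

\bibitem{CGLR}
J.~M. Crawford, M.~L. Ginsberg, E.~M. Luks and A.~Roy.
Symmetry-breaking predicates for search problems.
In \emph{KR 1996}, pages 148--159, 1996.

\bibitem{Flener}
P.~Flener, A.~M. Frisch, B.~Hnich, Z.~Kiziltan, I.~Miguel, J.~Pearson and T.~Walsh.
Breaking row and column symmetries in matrix models.
In \emph{CP 2002}, Springer, 2002.

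\bibitem{FG}
L.~Fortnow and J.~A. Grochow.
Complexity classes of equivalence problems revisited.
\emph{Information and Computation} 209(4):748--763, 2011. arXiv:0907.4775.

\bibitem{LS}
M.~Lichter and P.~Schweitzer.
Canonization for bounded and dihedral color classes in choiceless polynomial time.
arXiv:2010.12182, 2020.

\bibitem{ZKT}
V.~N. Zemlyachenko, N.~M. Korneenko and R.~I. Tyshkevich.
Graph isomorphism problem.
\emph{Journal of Soviet Mathematics} 29:1426--1481, 1985.

\end{thebibliography}

\end{document}
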